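\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Rapid stabilization at critical lengths]{Local Rapid Stabilization of the KdV--KdV System by One Stationary Feedback at Critical Lengths outside $2\pi\N$}
\author{Claude}
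\date{Autonomous unpublished manuscript}
\keywords{KdV--KdV system, critical length, stationary feedback, rapid stabilization}

\begin{abstract}
We consider the nonlinear Boussinesq system of KdV--KdV type on $(0,L)$ with one Neumann control. Capistrano--Filho, Cerpa and Gallego stabilized its linearization at an arbitrary rate when $L$ is not critical. At a critical length the linearization cannot be stabilized at all. We prove that, for every $L$ which is not a multiple of $2\pi$ and every $\omega>0$, a stationary feedback makes the small solutions of the nonlinear system satisfy $\|y(t)\|\le Ce^{-\omega t}\|y(0)\|^{1/2}$ in $L^2$. The feedback is the sum of a boundary damping and a H\"older continuous function of the state. The estimate is sharp in two respects, even among open-loop controls: the exponent $1/2$ cannot be raised at any critical length, and at the multiples of $2\pi$ no exponent above $1/3$ is possible.
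\end{abstract}
\maketitle

\section{Introduction}

\subsection{Setting of the problem}
Long water waves of small amplitude travelling in both directions along a channel are described by the Boussinesq systems of Bona, Chen and Saut \cite{BCS}. One member of this family is the \emph{KdV--KdV system}
\begin{equation}\label{sys}
\begin{cases}
\eta_t+w_x+w_{xxx}+(\eta w)_x=0,&\text{in }(0,L)\times(0,+\infty),\\
w_t+\eta_x+\eta_{xxx}+ww_x=0,&\text{in }(0,L)\times(0,+\infty).
\end{cases}
\end{equation}
We control it by a single scalar input $f$:
\begin{equation}\label{bc}
\begin{cases}
\eta(0,t)=\eta(L,t)=0,\quad \eta_x(0,t)=f(t),\\
w(0,t)=w(L,t)=0,\quad w_x(L,t)=0.
\end{cases}
\end{equation}
The state is $y=(\eta,w)\in X:=[L^2(0,L)]^2$, and $y_0$ is its initial value.

Let $M_0$ be spanned by the real and imaginary parts of the solutions of
\begin{equation}\label{ros}
s\phi+\phi'+\phi'''=0,\qquad \phi(0)=\phi(L)=\phi'(0)=\phi'(L)=0,\qquad s\in\C.
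\end{equation}
Rosier \cite[Lemma 3.5]{Ro} proved that $M_0\ne\{0\}$ if and only if $L$ belongs to the set of \emph{critical lengths}
\[
\NN:=\Big\{\tfrac{2\pi}{\sqrt3}\sqrt{k^2+kl+l^2}\;;\ k,l\in\N^*\Big\}\supset2\pi\N^*.
\]
Put $M=M_0\times M_0$ and $H=M^\perp$, with orthogonal projections $\Pi_M$ and $\Pi_H$. For the linearization of \eqref{sys}--\eqref{bc}, the norm of $\Pi_My$ is constant whatever the control. At a critical length, any decay of this component must therefore come from the nonlinear terms. We call a feedback \emph{stationary} if it depends only on the present state, with no explicit time dependence and no auxiliary variable.

\medskip\noindent
\textit{{\bf Critical Stabilization Problem:} Let $L\in\NN$. Does some stationary feedback make the small solutions of \eqref{sys}--\eqref{bc} decay at a prescribed exponential rate? If so, what is the best possible dependence on the initial state?}

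\subsection{Previous results}
The boundary stabilization of \eqref{sys} began with Pazoto and Rosier \cite{PR}, who used several dissipative boundary conditions. Capistrano--Filho and Gallego \cite{CG} obtained rapid stabilization by backstepping, with two Neumann controls and $L\notin\NN$. With one control the following is known.

\medskip\noindent
\textit{{\bf Theorem A} (Capistrano--Filho, Pazoto and Rosier \cite{CPR}). Let $L\notin\NN$ and $\alpha>0$. With homogeneous Dirichlet conditions, $\eta_x(0,t)=0$ and $w_x(L,t)=-\alpha\eta_x(L,t)$, system \eqref{sys} is locally exponentially stable in $X$.}
\medskip

Our starting point is the next result, proved by the Gramian method of Urquiza \cite{U}.

\medskip\noindent
\textit{{\bf Theorem B} (Capistrano--Filho, Cerpa and Gallego \cite{CCG}). Let $L\notin\NN$ and $\omega>0$. A stationary linear feedback $f=F_\omega(y)$ stabilizes the linearization of \eqref{sys}--\eqref{bc} at the rate $2\omega$, in a space of $H^1$ type.}
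\medskip

More is known for the scalar KdV equation with a Neumann control at the right endpoint. Coron and L\"u \cite{CL} stabilized it rapidly for $L\notin\NN$. Its controllability at critical lengths was studied by the power series method of Coron and Cr\'epeau \cite{CC}; see \cite{CeC} for large time and \cite{CKN,NX} for obstructions in small time. The preprint \cite{ZL} uses the Lax operator to obtain an obstruction in any time when $L\in2\pi\N^*$. Without control, polynomial decay holds at some critical lengths \cite{TCSC}. The work closest to ours is the following, where the projections are those onto $M_0$ and its orthogonal complement.

\medskip\noindent
\textit{{\bf Theorem C} (Coron, Rivas and Xiang \cite{CRX}). Let $L\in\NN\setminus2\pi\N^*$. There is a time-periodic feedback under which the scalar KdV equation is locally exponentially stable, at some positive rate, with respect to $\|\Pi_Hy\|+\|\Pi_My\|^{1/2}$.}
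\medskip

That feedback varies in time, and the rate is not prescribed. System \eqref{sys} has a further difficulty: every uncontrollable frequency is a double eigenvalue, while the input remains scalar. We know of no published stabilization result for \eqref{sys}--\eqref{bc} at a critical length.

\subsection{Main results and outline of the work}
As in \cite{CPR}, we include a damping term in the control and write
\begin{equation}\label{fu}
f(t)=w_x(0,t)+u(t).
\end{equation}
For $u\in L^2(0,T)$, a solution on $[0,T]$ is a weak solution (see Section \ref{Sec3}) in
\[
Y_T:=C([0,T];X)\cap L^2(0,T;[H^1_0(0,L)]^2).
\]
We set
\[
\rho(y):=\|\Pi_Hy\|+\|\Pi_My\|^{1/2}.
\]

\begin{thm}\label{main1}
Let $L\in(0,+\infty)\setminus2\pi\N^*$ and $\omega>0$. There exist $C,r_0>0$ and a map $G:X\to\R$, with $G(0)=0$ and $|G(y)-G(\tilde y)|\le C\rho(y-\tilde y)$, having the following property. If $\|y_0\|\le r_0$, then \eqref{sys}--\eqref{bc} with
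\[
f(t)=w_x(0,t)+G(y(t))
\]
has a unique global solution, and
\begin{equation}\label{decay}
\rho(y(t))\le Ce^{-\omega t}\rho(y_0),\qquad \|y(t)\|\le Ce^{-\omega t}\|y_0\|^{1/2},\qquad\forall t\ge0.
\end{equation}
\end{thm}

For $L\notin\NN$ this is routine and $G$ can be taken linear. The content of the theorem is the case $L\in\NN\setminus2\pi\N^*$. In contrast with Theorem C, the feedback is stationary and the rate is arbitrary. Our second result shows that neither the exponent nor the set of lengths in \eqref{decay} can be improved.

\begin{thm}\label{main2}
Let $L\in\NN$ and $\omega>0$. There is $c_0>0$ such that, if $y$ is a global solution of \eqref{sys}, \eqref{bc}, \eqref{fu} for some $u\in L^2_{loc}([0,+\infty))$ and $\|y(t)\|\le Be^{-\omega t}$ for all $t\ge0$, then:
\begin{enumerate}
\item[(i)] $B\ge c_0\|\Pi_My_0\|^{1/2}$;
\item[(ii)] if $L\in2\pi\N^*$ and $y_0=(\alpha(1-\cos x),0)$ with $|\alpha|\le1$, then $B\ge c_0|\alpha|^{1/3}$.
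\end{enumerate}
\end{thm}

Thus \eqref{decay} can be achieved for all small data if and only if $L\notin2\pi\N^*$.

A stationary law has no clock, so we build one from the state. The control system has a line of equilibria, and the feedback makes a coordinate $c$ along this line positive and then monotone. Between two levels $\theta^n$ and $\theta^{n+1}$, the value of $c$ times a fast descent, which works only if it starts close to an equilibrium. Near each level, $c$ stops until this is the case. During the wait, a weak forcing locked to the rotation of $\Pi_My$ slowly absorbs that component. The wait may be long at first, but each successful descent prepares the next one, so the slow stage affects only the constant $C$.

The weights in $\rho$ and the passage through a quadratic approximation come from \cite{CRX}; homogeneous H\"older feedbacks are classical in finite dimension \cite{K}. Linearizing along a nonzero trajectory is Coron's return method \cite{Co}, and the geometric sequence of levels recalls the zooming strategy of \cite{BL}. The analysis of the quadratic term in frequency is in the spirit of \cite{CKN}. The cancellation behind Theorem \ref{main2}(ii) was found for the scalar equation in \cite{CC}.

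Section \ref{Sec2} states an abstract theorem under four hypotheses (H1)--(H4). We check the first two in Section \ref{Sec3} and the others in Section \ref{Sec4}. Section \ref{Sec5} builds the feedback and proves Theorem \ref{main1}, and Section \ref{Sec6} proves Theorem \ref{main2}. Section \ref{Sec7} collects some remarks. An asymptotic computation is left to Appendix \ref{app}.

\section{The quadratic approximation}\label{Sec2}
Let $H$ be a real Hilbert space and $M$ a finite-dimensional Euclidean space. Let $J:M\to M$ be linear and let $Q:H\times H\to M$ be bounded, bilinear and symmetric, with $Q(h):=Q(h,h)$. On the complexified spaces, $Q$ is extended bilinearly and scalar products are linear in their first argument. Consider the system with state $y=(h,z)$ and scalar input $v$
\begin{equation}\label{model}
h(t)=S(t)h_0+\int_0^tk(t-s)v(s)\,ds,\qquad \dot z=Jz+Q(h).
\end{equation}
Fix $\omega>0$ and put $\Omega=20\omega$. We assume the following.
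\begin{enumerate}
\item[(H1)] \textit{(Regularity)} $S$ is a strongly continuous semigroup on $H$. The kernel $k\in L^1_{loc}([0,\infty);H)$ satisfies $k(t+\cdot)=S(t)k$ for $t\ge0$, and $\|\int_0^tkv\|\le C_T\|v\|_{L^2(0,t)}$ for $t\le T$.
\item[(H2)] \textit{(A line of equilibria)} There are $\be\in H$ and $\ell\in H'$ such that $S(t)\be=\be$, $\ell S(t)=\ell$, $\ell(\be)=1$, $\ell(k)=1$ a.e., and $\|S(t)g\|\le Ce^{-\Omega t}\|g\|$ for $g\in\ker\ell$.
\item[(H3)] \textit{(Rotation)} $J$ is skew-symmetric and invertible, and $Q(\be)=0$.
\end{enumerate}
By (H1) and (H2), $k_0:=k-\be$ takes values in $\ker\ell$ and $\int_n^{n+1}\|k_0\|\le Ce^{-\Omega n}$. Set
\[
E_\xi:=\be+i\xi\int_0^\infty e^{-i\xi t}k_0(t)\,dt,\qquad\xi\in\R .
\]
Then $e^{i\xi t}E_\xi$ solves the first equation of \eqref{model} with $v=i\xi e^{i\xi t}$. Let $\Pi_\lambda$ be the orthogonal projection onto $\ker(J-i\lambda)$.
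\begin{enumerate}
\item[(H4)] \textit{(Resonance)} For each eigenvalue $i\lambda$ of $J$ with $\lambda>0$ and each $n_0$, the vectors $\Pi_\lambda Q(E_{-n\lambda},E_{(n+1)\lambda})$, with $n\ge n_0$ an integer, span $\ker(J-i\lambda)$.
\end{enumerate}

Write $\rho(y)=\|h\|+|z|^{1/2}$ and $\Delta_r(h,z)=(rh,r^2z)$ for $r>0$. System \eqref{model} is invariant under $(y,v)\mapsto(\Delta_ry,rv)$. A \emph{shell} is a set $\{r_1\le\rho\le r_2\}$ with $0<r_1<r_2<\infty$.

\begin{thm}\label{abstract}
Assume (H1)--(H4). There are $\theta\in(0,1)$, $C>0$ and $V:H\times M\to\R$, Lipschitz on every shell and satisfying $V\circ\Delta_\theta=\theta V$, such that the solutions of \eqref{model} with $v=V(y)$ are global and satisfy
\[
\rho(y(t))\le Ce^{-2\omega t}\rho(y(0)),\qquad\forall t\ge0.
\]
\end{thm}

The proof is given in Section \ref{Sec5}. Any $V$ which is Lipschitz on shells and has this homogeneity satisfies
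\begin{equation}\label{holder}
|V(y)|\le C\rho(y),\qquad|V(y)-V(\tilde y)|\le C\rho(y-\tilde y).
\end{equation}
Indeed, the second bound follows from the first if $\rho(y-\tilde y)\ge\frac12\max(\rho(y),\rho(\tilde y))$, and otherwise a power of $\Delta_\theta$ brings both points into a fixed shell. We shall also use that Gronwall's lemma holds with an integrable convolution kernel, as one sees by inserting an exponential weight.

\section{Preliminaries}\label{Sec3}
In this section $L>0$ is arbitrary.

\subsection{Well-posedness}
Let $\cA(\eta,w)=-(w'+w''',\eta'+\eta''')$. Consider $y_t=\cA y+\cF$ with the boundary conditions \eqref{bc}, \eqref{fu}, and let $A$ be the realization of $\cA$ in $X$ for $u=0$. Integration by parts shows that $A^*$ is conjugate to $A$ under $(\eta,w)\mapsto(\eta,-w)$. So $A^*=-\cA$, with Dirichlet conditions and $\eta'(0)+w'(0)=w'(L)=0$. The weak formulation is
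\begin{equation}\label{weak}
\frac d{dt}\langle y,\psi\rangle=\langle y,A^*\psi\rangle-u\,\overline{\psi_2'(0)}+\langle\cF,\psi\rangle,\qquad\psi=(\psi_1,\psi_2)\in D(A^*).
\end{equation}
For smooth, possibly complex, solutions the multipliers of \cite{Ro,CPR} give
\begin{align}
\frac12\frac d{dt}\|y\|^2&=-|w_x(0)|^2+\re\big(\langle\cF,y\rangle-u\,\overline{w_x(0)}\big),\label{id1}\\
\frac d{dt}\re\int_0^L(L-x)\eta\bar w&=\frac32\|y_x\|^2-\frac12\|y\|^2-\frac L2|y_x(0)|^2+\re\int_0^L(L-x)(\cF_1\bar w+\cF_2\bar\eta).\label{id2}
\end{align}
Thus $A$ and $A^*$ are dissipative and $e^{tA}$ is a contraction semigroup. Lifting $u$ and arguing by density, we obtain a unique weak solution, with
\begin{equation}\label{kato}
\|y\|_{Y_t}\le C_T\big(\|y_0\|+\|u\|_{L^2(0,t)}+\|\cF\|_{L^1(0,t;X)}\big),\qquad t\le T.
\end{equation}
The operator $e^{tA}$ is compact for $t>0$. Indeed, by \eqref{kato} each orbit from the unit ball meets a fixed ball $\mathcal K$ of $[H^1_0]^2$ before time $t$, and $\{e^{sA}y:0\le s\le t,\ y\in\mathcal K\}$ is compact in $X$.

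System \eqref{sys} corresponds to $\cF=N(y):=-((\eta w)_x,ww_x)$. Since $\|\phi\|_\infty^2\le2\|\phi\|\|\phi'\|$ on $H_0^1$,
\begin{equation}\label{bil}
\|N(y)-N(\tilde y)\|_{L^1(0,T;X)}\le CT^{1/4}(\|y\|_{Y_T}+\|\tilde y\|_{Y_T})\|y-\tilde y\|_{Y_T}.
\end{equation}

\subsection{Spectral analysis}
The next estimate is the analogue of a resolvent bound for the scalar equation in \cite{TCSC}.

\begin{lemma}\label{res}
Let $i\xi y=\cA y+\cF$, with the boundary conditions \eqref{bc}, \eqref{fu} for a constant $u$. If $\xi\in\R$ and $|\xi|$ is large, then $\|y\|\le C(|\xi|^{-1/3}|u|+|\xi|^{-2/3}\|\cF\|)$.
\end{lemma}
\begin{proof}
We may assume $|\xi|\|y\|\ge2\|\cF\|$. Then $\|y\|_{H^3}\le C|\xi|\|y\|$ and
\[
|\xi|\|y\|^2\le2|\langle\cA y,y\rangle|\le C\|y\|_{H^2}\|y'\|\le C\|y\|_{H^3}^{1/2}\|y'\|^{3/2},
\]
so $|\xi|^{1/3}\|y\|\le C\|y'\|$. On the other hand, \eqref{id1} and \eqref{id2} applied to $e^{i\xi t}y$ give $\|y'\|^2\le C(\|y\|^2+|u|^2+\|\cF\|\|y\|)$. The two bounds imply the result.
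\end{proof}

In the variables $y^\pm=\eta\pm w$, the equation $sy=\cA y$ with Dirichlet conditions gives
\begin{equation}\label{pm}
sy^\pm\pm(y^\pm_x+y^\pm_{xxx})=0,\qquad 2\re s\,\|y^\pm\|^2=\pm\big(|y_x^\pm(L)|^2-|y_x^\pm(0)|^2\big).
\end{equation}
Suppose that $y\neq0$ also satisfies $w'(L)=0$ and $y'(0)=0$. Adding the two energy identities gives $\re s=0$, and then $y'(L)=0$. Hence $y^+$ and $y^-$ solve problems of the form \eqref{ros}, and $y\in M_\C$. This applies to the eigenfunctions of $A$ with imaginary eigenvalue, by \eqref{id1}, and to the eigenfunctions $\psi$ of $A^*$ with $\psi_2'(0)=0$. Conversely, $M_\C$ is spanned by common eigenfunctions of $A$ and $A^*$ with imaginary eigenvalues.

It follows that $M$ reduces $A$ and, by Lemma \ref{res}, has finite dimension. The operator $J:=A|_M$ is skew-symmetric. The operator $A_H:=A|_H$ has no imaginary eigenvalue, so by compactness it generates an exponentially stable semigroup. By \eqref{weak}, the component $z=\Pi_My$ of a solution of \eqref{sys} satisfies
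\begin{equation}\label{zeq}
\dot z=Jz+Q(y),\qquad\langle Q(y),\psi\rangle:=\int_0^L\Big(\eta w\,\overline{\psi_1'}+\frac12w^2\,\overline{\psi_2'}\Big)dx,\quad\psi\in M_\C .
\end{equation}
The quadratic map $Q$ is bounded on $X$.

For $s$ outside the spectrum of $A$, let $E(s)$ solve $sy=\cA y$ with $u=1$. It belongs to $H_\C$. The formula $E(s)=E(1)+(1-s)(s-A_H)^{-1}E(1)$ extends it to the resolvent set of $A_H$, and $\frac{d}{ds}E=-(s-A_H)^{-1}E$. The fundamental solutions of \eqref{pm} are entire in $s$ and are $O(e^{C|s|^{1/3}})$ in $C^2[0,L]$. By Cramer's rule there is a scalar function $\mathsf d\not\equiv0$ such that
\begin{equation}\label{order}
\mathsf d(s)\ \text{ and }\ \mathsf d(s)E(s)\ \text{ are entire and }O(e^{C|s|^{1/3}}).
\end{equation}
In particular $A_H$ has an eigenvalue. Otherwise each $\langle E(s),\psi\rangle$ would be entire of order at most $1/3$ and would tend to zero along $i\R$. It would then vanish by the Phragm\'en--Lindel\"of principle, whereas $E\ne0$.

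\subsection{Hypotheses (H1) and (H2)}
\begin{prop}\label{h12}
There is $K\in H'$ such that, with $\cF=0$ and $u=Kh+v$, the component $h=\Pi_Hy$ obeys the first equation of \eqref{model}, and (H1) and (H2) hold. Moreover, $E_\xi$ is a nonzero multiple of $E(i\xi)$ for every $\xi\in\R$.
\end{prop}
\begin{proof}
By Lemma \ref{res}, $\|E(i\xi)\|\le C(1+|\xi|)^{-1/3}$ and $\|\partial_\xi E(i\xi)\|\le C(1+|\xi|)^{-1}$. Split $E(i\xi)$ by a smooth dyadic partition of unity, and let $k^{(n)}$ be the inverse Fourier transform of the $n$-th piece. Then
\[
\|k^{(n)}\|_{L^1}\le C\|k^{(n)}\|_{L^2}^{1/2}\|tk^{(n)}\|_{L^2}^{1/2}\le C(2^{n/6}2^{-n/2})^{1/2}=C2^{-n/6}.
\]
So $E(i\xi)$ is the Fourier transform of some $k_A\in L^1(\R;H)$. Taking Fourier transforms for $u\in C_c^\infty$ shows that the response from rest is $k_A*u$. Hence $k_A$ vanishes for $t<0$, and $h=e^{tA}h_0+k_A*u$ in general.

By compactness there is a spectral splitting $H=H_a\oplus H_b$ with $0<\dim H_a<\infty$ and $\|e^{tA}|_{H_b}\|\le Ce^{-(\Omega+1)t}$. The first component obeys $\dot h_a=A_ah_a+B_au$. This system is controllable by the Hautus test, because $A^*$ has no eigenfunction in $H_\C$ with $\psi_2'(0)=0$. Choose $K$, vanishing on $H_b$, so that $A_K=A_a+B_aK$ has the simple eigenvalue $0$ and all its other eigenvalues in $\re s<-\Omega-1$. The closed loop is a well-posed time-invariant system, with
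\[
S(t)h=e^{tA}h+(k_A*Ke^{\cdot A_K}h_a)(t),\qquad k=k_A+k_A*Ke^{\cdot A_K}B_a .
\]
Together with \eqref{kato}, this gives (H1).

Let $\ell$ be a left null vector of $A_K$, extended by zero on $H_b$. By controllability we can normalize $\ell(B_a)=1$, so that $\frac d{dt}\ell(h)=v$. Let $A_Ke_a=0$ with $\ell(e_a)=1$, and set $\be=(Ke_a)E(0)$. Its $H_a$-component is $-(Ke_a)A_a^{-1}B_a=e_a$, so it is an equilibrium and $\ell(\be)=1$. If $v=0$ and $\ell(h_0)=0$, then $h_a$ and $u$ decay at the rate $\Omega+1$. By \eqref{kato} on unit intervals, $h_b$ decays at the rate $\Omega$. This is (H2).

Finally, $e^{i\xi t}E_\xi$ is a solution for $u=(KE_\xi+i\xi)e^{i\xi t}$. Hence $E_\xi=(KE_\xi+i\xi)E(i\xi)$, and $E_\xi\neq0$ because $\ell(E_\xi)=1$.
\end{proof}

\section{Proof of hypotheses (H3) and (H4)}\label{Sec4}
We now assume $L\notin2\pi\N^*$.

\subsection{Proof of (H3)}
A solution of $\phi'+\phi'''=0$ with $\phi(L)=\phi'(L)=0$ is a multiple of $1-\cos(x-L)$. It vanishes identically if in addition $\phi(0)=0$. Applied to \eqref{ros}, this shows that $J$ is invertible. Applied to the second component of $E(0)$, it shows that $\be$ has the form $(\eta,0)$. Thus $Q(\be)=0$ by \eqref{zeq}.

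\subsection{Proof of (H4)}
The next result is proved in Appendix \ref{app}. It rests on the interaction between waves travelling in opposite directions.

\begin{prop}\label{nondeg}
Let $\psi\in\ker(J-i\lambda)$ with $\psi\ne0$ and $\lambda\ne0$. Then the meromorphic function $q(s)=\langle Q(E(s),E(i\lambda-s)),\psi\rangle$ is not identically zero.
\end{prop}

By \eqref{order} and Jensen's formula, the entire function $\mathsf d(s)\mathsf d(i\lambda-s)q(s)$ has $O(r^{1/3})$ zeros in $|s|\le r$. So $q$ cannot vanish at all the points $-in\lambda$, $n\ge n_0$. By the last assertion of Proposition \ref{h12}, no nonzero $\psi\in\ker(J-i\lambda)$ is orthogonal to all the vectors in (H4).

\section{Rapid stabilization: design of the stationary feedback}\label{Sec5}
Until Subsection \ref{last} we work with \eqref{model}, under (H1)--(H4) and with continuous inputs. If $M=\{0\}$, then $V=-\Omega\ell(h)$ proves Theorem \ref{abstract}. We assume $M\ne\{0\}$.

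\subsection{Coordinates and frequencies}
Put $m=\ell(h)$ and $g=h-m\be$. On $\ker\ell$ we use the equivalent norm $|g|=\sup_{t\ge0}e^{\Omega t}\|S(t)g\|$. Then
\begin{equation}\label{geq}
\dot m=v,\qquad|g(t)|\le e^{-\Omega(t-s)}|g(s)|+\int_s^t|k_0(t-r)||v(r)|\,dr\quad(s\le t).
\end{equation}
Since $Q(\be)=0$, the following integrals converge:
\[
Z:=z+\int_0^\infty e^{-sJ}Q(S(s)h)\,ds,\qquad\Gamma h:=2\int_0^\infty e^{-sJ}Q(S(s)h,k(s))\,ds .
\]
If $h^t$ denotes the solution whose input is switched off at time $t$, then
\begin{equation}\label{Zint}
e^{-tJ}Z(t)=z(0)+\int_0^\infty e^{-sJ}Q(h^t(s))\,ds .
\end{equation}
Here $\partial_th^t(s)=v(t)k(s-t)\mathbf 1_{s>t}$. Differentiation, justified by Fubini's theorem, gives
\begin{equation}\label{Zeq}
\dot Z=JZ+v\,\Gamma h.
\end{equation}
We use $(m,g,Z)$ as coordinates. The change of variables is bi-Lipschitz on bounded sets, and $\Delta_r$ becomes $(m,g,Z)\mapsto(rm,rg,r^2Z)$. Set
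\[
\sigma=\max(|g|,|Z|^{1/2}),\qquad\varrho=\max(|m|,\sigma).
\]
Then $\varrho$ is comparable to $\rho$. Fix $C_0\ge1$ with $\int_0^\infty|k_0|\le C_0$ and $|\Gamma h|\le C_0\varrho$.

By (H4) we can choose successively finitely many eigenvalues $i\lambda_j$ of $J$, with $\lambda_j>0$ and repetitions allowed, and multiples $\xi_j=n_j\lambda_j$, such that $\xi_1$ and all the differences $\xi_{j+1}-\xi_j$ exceed $3\|J\|$, and such that the vectors
\[
q_j:=\Pi_{\lambda_j}Q(E_{-\xi_j},E_{\xi_j+\lambda_j})
\]
and their conjugates span $M_\C$. Let $\Xi$ consist of all the numbers $\pm\xi_j$ and $\pm(\xi_j+\lambda_j)$. If $\xi,\xi'\in\Xi\cup\{0\}$ and $i(\xi+\xi')$ is an eigenvalue of $J$, then $0<|\xi+\xi'|\le\|J\|$, and therefore
\begin{equation}\label{reson}
\{\xi,\xi'\}=\pm\{-\xi_j,\ \xi_j+\lambda_j\}\quad\text{for some }j.
\end{equation}
Consider $h=\sum_{\xi\in\Xi}a_\xi e^{i\xi t}E_\xi$ with $a_{-\xi}=\bar a_\xi$, which is a solution for $v=\sum i\xi a_\xi e^{i\xi t}$. Since $Z-z$ is bounded along it, \eqref{Zeq} and \eqref{reson} give the time averages
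\begin{equation}\label{mean}
\operatorname{mean}\big(e^{-tJ}v\,\Gamma h\big)=\operatorname{mean}\big(e^{-tJ}Q(h)\big)=4\re\sum_j\bar a_{\xi_j}a_{\xi_j+\lambda_j}q_j.
\end{equation}

\subsection{The fast descent}
For $c\in C^2[0,T]$ with $c(0)=1$, let $\cZ(c)=e^{-TJ}Z(T)$ be computed along the solution which starts from $(h,z)=(\be,0)$ and has input $v=c'$. The map $\cZ$ is a continuous quadratic polynomial in $c$.

\begin{lemma}\label{profile}
There are $T,\theta_0>0$ and a continuous family $\bar c_\theta\in C^2[0,T]$, $0\le\theta\le\theta_0$, such that $\bar c_\theta(0)=1$, $\bar c_\theta(T)=\theta$, $\bar c_\theta'<0$ on $[0,T]$ and $\cZ(\bar c_\theta)=0$, and such that the differential of $\cZ$ at $\bar c_\theta$ maps $C_c^\infty(0,T)$ onto $M$.
\end{lemma}
\begin{proof}
Let $\varphi_0\in C^\infty(\R)$ equal $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $\varphi_0'<0$ on $(0,1)$. Let $\varphi_1\in C_c^\infty(0,1)$ satisfy $\int\varphi_1^2=1$. For a complex vector $b=(b_j)$ with $|b|\le1$, put
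\[
c_b(t)=\varphi_0(t/T)+T^{-2}\varphi_1(t/T)\sum_{\xi\in\Xi}a_\xi e^{i\xi t},\qquad a_{\xi_j}=1,\quad a_{\xi_j+\lambda_j}=b_j,\quad a_{-\xi}=\bar a_\xi.
\]
For large $T$ we have $c_b'\le0$. The solution is $h(t)=\mathsf h_0(t/T)+T^{-2}\sum a_\xi e^{i\xi t}\mathsf h_\xi(t/T)$, where
\begin{align*}
\mathsf h_0(s)&=\varphi_0(s)\be+T^{-1}\int_0^\infty k_0(r)\varphi_0'(s-r/T)\,dr,\\
\mathsf h_\xi(s)&=\varphi_1(s)\be+\int_0^\infty e^{-i\xi r}k_0(r)(i\xi\varphi_1+T^{-1}\varphi_1')(s-r/T)\,dr .
\end{align*}
For $\xi,\xi'\in\Xi\cup\{0\}$, the function $Q(\mathsf h_\xi,\mathsf h_{\xi'})$ vanishes for $s\le0$ and is bounded in each $W^{n,1}(\R)$, uniformly in $T\geq1$. Insert $h$ in \eqref{Zint} and decompose along the eigenspaces of $J$. Integration by parts shows that the oscillating terms are $O(T^{-n})$ for every $n$. The other terms are listed in \eqref{reson}, and $\mathsf h_\xi\to\varphi_1E_\xi$ in $L^2$ as $T\to\infty$ for $\xi\in\Xi$. Therefore
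\[
T^3\cZ(c_b)\longrightarrow4\re\sum_jb_jq_j\qquad\text{in }C^1(\{|b|\le1\}).
\]
The limit is a real linear map onto $M$. So, for a large $T$ which we now fix, $b\mapsto\cZ(c_b)$ has a zero in $|b|<1$ at which its differential is onto. The implicit function theorem gives $b(\alpha,\theta)$, for $(\alpha,\theta)$ near $(0,0)$, such that
\[
\theta+(1-\theta)\big[(1-\alpha)c_{b(\alpha,\theta)}(t)+\alpha(1-t/T)\big]
\]
is a zero of $\cZ$ with the same surjectivity. It remains to fix a small $\alpha>0$.
\end{proof}

We turn these profiles into a feedback which reads the time from $m$ and corrects errors by changing its speed.

\begin{lemma}\label{fast}
There is $C_1\ge2$ with the following property. For every small $\theta>0$, and with $\kappa:=\theta^7$, there is a function $D(m,g,Z)$, Lipschitz on bounded sets, such that $C_1^{-1}\le D\le C_1$ and such that every solution with
\[
v=-D(m,g,Z),\qquad m(0)=1,\qquad|g(0)|,|Z(0)|\le2\kappa
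\]
reaches $m=\theta$ at a time $t_*\le2T$, with $|g|,|Z|\le C_1$ on $[0,t_*]$ and $|Z(t_*)|\le\theta^2\kappa/8$.
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\theta\in[0,\theta_0]$. Write $\bar c=\bar c_\theta$ and $\bar v=\bar c'$, and let $(\bar h,\bar Z)$ be the solution from $(\be,0)$ with input $\bar v$. For $0\le\tau\le T$ put $\Gamma_\tau=\bar v(\tau)e^{-\tau J}\Gamma$ and
\begin{gather*}
\Lambda(\tau)=\int_0^{T-\tau}\Gamma_{\tau+s}S(s)\,ds,\qquad\mathsf b(\tau)=\int_0^{T-\tau}\Gamma_{\tau+s}k(s)\,ds,\\
\cE(\tau,h,Z)=e^{-\tau J}Z+\Lambda(\tau)h+\int_\tau^T\bar v(s)\mathsf b(s)\,ds.
\end{gather*}
By \eqref{Zeq}, $\cE$ is the value of $e^{-TJ}Z(T)$ obtained by applying $\bar v$ on $[\tau,T]$ from the state $(h,Z)$. In particular $\cE(0,\be,0)=0$ and $\cE(T,h,Z)=e^{-TJ}Z$. The map $\Lambda$ is strongly $C^1$, so $\cE$ is Lipschitz on bounded sets. For fixed $\tau$, differentiating $\Lambda(\tau)S(r)$ at $r=0$ gives, along any solution,
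\[
\frac d{dt}\Lambda(\tau)h(t)=-(\Lambda'(\tau)+\Gamma_\tau)h(t)+v(t)\mathsf b(\tau).
\]

Consider a solution with $m(t)=\bar c(\tau(t))$, where $\tau(0)=0$, $dt/d\tau=1+a$ and $|a|\le1/2$. Then $v=\dot\tau\,\bar v(\tau)$, and the formulas above give $\frac d{dt}\cE=(1-\dot\tau)\beta$, that is,
\begin{equation}\label{Eeq}
\frac{d\cE}{d\tau}=a\beta,\qquad\beta:=Je^{-\tau J}Z-(\Lambda'(\tau)+\Gamma_\tau)h.
\end{equation}
Let $\bar\beta(\tau)$ be the value of $\beta$ at $(\bar h(\tau),\bar Z(\tau))$. If $|g(0)|$, $|Z(0)|$ and $\sup_{[0,\tau]}|a|$ are at most $\alpha\le1/2$, then
\begin{equation}\label{dev}
\|h-\bar h(\tau)\|+|Z-\bar Z(\tau)|+|\beta-\bar\beta(\tau)|\le C\alpha^{1/2}.
\end{equation}
Indeed, extending the inputs by zero to negative times,
\[
h(t)-\bar h(\tau)=S(t)g(0)+\int_0^\infty k(r)[v(t-r)-\bar v(\tau-r)]\,dr .
\]
The bracket is bounded, is supported in $[0,2T]$, and is $O(\alpha)$ outside an interval of length $O(\alpha)$. So (H1) gives the bound for $h$. The other two follow from $dZ/d\tau=(1+a)JZ+\bar v\,\Gamma h$.

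For $\varphi\in C_c^\infty(0,T)$ and small $s$, the profile $\bar c+s\varphi$ is a reparametrization of $\bar c$ with $a=O(s)$. By \eqref{Eeq} and \eqref{dev}, $\cZ(\bar c+s\varphi)=\int_0^Ta\bar\beta\,d\tau+O(|s|^{3/2})$. Lemma \ref{profile} then implies that the vectors $\bar\beta(\tau)$ span $M$. By continuity, $\int_0^T\bar\beta\bar\beta^{\top}$ is positive definite uniformly in $\theta\in[0,\theta_0]$.

Now let $\theta>0$ be small and $\mu=\theta^3$. Choose a smooth function $\beta_0$ with $|\beta_0-\bar\beta|\le\mu/2$, and put $W(\tau)=\int_\tau^T\beta_0\beta_0^\top$, so that $\|W(0)^{-1}\|\le C$. For $m\in[\theta,1]$ define
\[
\tau=\bar c^{-1}(m),\qquad\vartheta=(\mu+W(\tau))^{-1}\cE(\tau,h,Z),\qquad D=-\frac{\bar v(\tau)}{1+a},
\]
where $a$ is the truncation of $-\langle\beta_0(\tau),\vartheta\rangle$ to $[-\frac12,\frac12]$. For other values of $m$, replace $m$ by the nearest point of $[\theta,1]$. Then $D$ has the stated regularity and bounds, and $t_*\le2T$.

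We have $|\vartheta(0)|\le C\kappa$. As long as the truncation is inactive and $|\beta-\beta_0|\le\mu$, \eqref{Eeq} gives
\[
(\mu+W)\frac{d\vartheta}{d\tau}=a(\beta-\beta_0),\qquad\Big|\frac{d\vartheta}{d\tau}\Big|\le|a|\le C|\vartheta|.
\]
Hence $|\vartheta|,|a|\le C\kappa$, and \eqref{dev} yields $|\beta-\bar\beta|\le C\theta^{7/2}<\mu/2$. For small $\theta$ the two conditions therefore persist up to $\tau=T$. At that point $|Z|=|\cE|=\mu|\vartheta|\le C\theta^3\kappa\le\theta^2\kappa/8$.
\end{proof}

\subsection{The clock and the slow decay}
Given $\delta\in(0,1)$, define the cones
\[
\cC_r=\{m>0,\ m\ge r\delta\varrho\},\qquad\cC_{1/2}\subset\cC_{1/4}\subset\cC_{1/8}.
\]
For $c>0$ and $p\in M$ put $\zeta_j=\langle p,q_j\rangle/c^2$ and
\[
\Phi_{\xi_j}=c\,\zeta_j^{n_j},\qquad\Phi_{\xi_j+\lambda_j}=-c\,\zeta_j^{n_j+1},\qquad\Phi_{-\xi}=\overline{\Phi_\xi}.
\]
Thus $\Phi_\xi(c,e^{tJ}p)=e^{i\xi t}\Phi_\xi(c,p)$ for $\xi\in\Xi$. Consider the relations
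\begin{equation}\label{clock}
m=c+\ep\sum_{\xi\in\Xi}\Phi_\xi(c,p),\qquad Z=p+\ep c\sum_{\xi\in\Xi}i\xi\,\Phi_\xi(c,p)(i\xi-J)^{-1}\Gamma\be .
\end{equation}
They are compatible with the dilations, and $Z/m^2$ is bounded on $\cC_{1/8}$. For small $\ep>0$, the inverse function theorem therefore defines $(c,p)$ on $\cC_{1/8}$ as smooth functions of $(m,Z)$, homogeneous of degrees $1$ and $2$. At $m=1$ we have $(c,p)-(m,Z)=O(\ep)$, together with the first two derivatives. The function $c$ is our clock. Holding it constant makes $m$ oscillate, and the next lemma shows that this oscillation absorbs $Z$.

\begin{lemma}\label{slow}
Fix $\delta$, a number $\alpha>0$ and a compact interval $I\subset(0,\infty)$. There are $\gamma,C>0$ such that the following holds for all small $\ep$. Suppose that on $[t_0,t_1]$ a solution stays in $\cC_{1/8}$, and that $c$ is monotone there with values in $I$. Then $|v-\dot c|\le C\ep(1+|\dot c|)$ and
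\[
|Z(t_1)|\le\max\big(|Z(t_0)|-\gamma\ep^2(t_1-t_0),\,\alpha\big)+\int_{t_0}^{t_1}|\dot c||\Gamma h|\,dt+C\ep .
\]
\end{lemma}
\begin{proof}
The state is bounded and $\int|\dot c|\le C$. Put
\[
P=\dot p-Jp,\qquad v_1=\sum i\xi\Phi_\xi,\qquad h_1=\sum\Phi_\xi E_\xi,\qquad\mathsf r=h-c\be-\ep h_1 .
\]
We have $\frac d{dt}\Phi_\xi=i\xi\Phi_\xi+O(|\dot c|+|P|)$. Differentiating \eqref{clock} and using \eqref{Zeq}, we get
\begin{equation}\label{vP}
\begin{split}
v&=\dot c+\ep v_1+O\big(\ep(|\dot c|+|P|)\big),\\
P&=\dot c\,\Gamma h+\ep v_1\Gamma(h-c\be)+O\big(\ep(|\dot c|+|P|)\big).
\end{split}
\end{equation}
So $|P|\le C(|\dot c|+\ep\|h-c\be\|)\le C(|\dot c|+\ep)$, which proves the first assertion.

Next, \eqref{clock} and the definition of $E_\xi$ give
\[
\mathsf r(t)=S(t-t_0)g(t_0)+\int_0^\infty k_0(s)\Big[\mathbf 1_{s<t-t_0}\,v(t-s)-\ep\sum i\xi e^{-i\xi s}\Phi_\xi(t)\Big]ds .
\]
The bracket is $O(\ep)$ for $s>t-t_0$. For $s<t-t_0$ it is
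\[
O\Big(|\dot c(t-s)|+\ep^2+\ep\int_{t-s}^t(|\dot c|+\ep)\Big).
\]
As $\int(1+s)|k_0(s)|\,ds<\infty$, Fubini's theorem yields $\int_{t_0}^{t_1}\|\mathsf r\|\le C+C\ep^2(t_1-t_0)$. Returning to \eqref{vP},
\begin{equation}\label{Pexp}
P=\dot c\,\Gamma h+\ep^2v_1\Gamma h_1+O\big(\ep|\dot c|+\ep\|\mathsf r\|+\ep^3\big),
\end{equation}
and the integral of the remainder is at most $C\ep+C\ep^3(t_1-t_0)$.

Suppose first that $|Z|\ge\alpha$ on $[t_0,t_1]$, so that $|p|\ge\alpha/2$. Let $\Theta(c,p)=v_1\langle p,\Gamma h_1\rangle/|p|$. Its numerator is a polynomial in $p$. Hence $\Theta$ is a finite sum of smooth functions $\Theta_\lambda$, $\lambda\in\R$, with $\Theta_\lambda(c,e^{tJ}p)=e^{i\lambda t}\Theta_\lambda(c,p)$. By \eqref{mean},
\[
\Theta_0=-\frac{4c^4}{|p|}\sum_j|\zeta_j|^{2n_j+2}\le-2\gamma
\]
for some $\gamma>0$, because the $\zeta_j$ vanish together only at $p=0$. The function $U=\sum_{\lambda\ne0}\Theta_\lambda/(i\lambda)$ is bounded and satisfies $\frac d{dt}U=\Theta-\Theta_0+O(|\dot c|+\ep)$. Integrating $\frac d{dt}|p|=\langle p,P\rangle/|p|$ with the help of \eqref{Pexp}, we find
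\[
|p(t_1)|\le|p(t_0)|+\int_{t_0}^{t_1}|\dot c||\Gamma h|\,dt-(2\gamma\ep^2-C\ep^3)(t_1-t_0)+C\ep .
\]
Since $|Z-p|\le C\ep$, this is the required bound. If $|Z|<\alpha$ somewhere, then either $|Z(t_1)|\le\alpha$, or we apply this estimate from the last time at which $|Z|=\alpha$.
\end{proof}

\subsection{The feedback}
We fix the parameters in the following order. First take $\theta<1/4$ so small that Lemma \ref{fast} applies and
\begin{equation}\label{theta}
\Omega(2T+2)+\log(8C_1)\le\log(1/\theta).
\end{equation}
Put $\kappa=\theta^7$, $\kappa_1=\theta^2\kappa/4$ and $R=4C_1/\theta$. Next take $\delta>0$ with $\delta R\le1/10$ and $\delta C_0(1+\Omega)\le1/10$. Then take $\nu>0$ small, with $4\nu<\theta/C_1$. Finally take $\ep>0$ small.

Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Restrict $D(c,g,Z)$ to $\theta<c\le1$, and extend this restriction to a function $D^\sharp$ on $\{c>0\}$ by $D^\sharp\circ\Delta_\theta=\theta D^\sharp$. The sets $\{|c/\theta^n-1|\le2\nu\}$, $n\in\mathbb Z$, will be called \emph{gates}. Put $\cD=D^\sharp$ outside the gates. In the gate $|c-1|\le2\nu$ put
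\[
\cD=\Big(1-\chi\Big(\frac{|c-1|}\nu\Big)\Big)D^\sharp+\chi\Big(\frac{|c-1|}\nu\Big)\chi\Big(\frac{2\max(|g|,|Z|)}\kappa\Big),
\]
and define $\cD$ in the other gates by $\cD\circ\Delta_\theta=\theta\cD$. The jumps of $D^\sharp$ lie where its coefficient vanishes. Define
\[
F(m,g,Z)=\Omega(\delta\varrho-m)_+-\chi\Big(\frac\varrho{Rm}\Big)\cD(m,g,Z),
\]
the last term being zero for $m\le0$. This function is Lipschitz on shells. For $m>0$ it does not change if $\varrho$ is replaced by $\sigma$.

In $\cC_{1/8}$ we have $\dot c=(\partial_mc+\partial_Zc\,\Gamma h)v+\partial_Zc\,JZ$. The coefficient of $v$ is $1+O(\ep)$ and the last term is $O(\ep m)$. Let $v_*$ be the value of $v$ for which $\dot c=F(c,g,Z)$. The feedback is
\[
V=F(m,g,Z)+\chi\Big(\frac{\delta\varrho}{4m}\Big)\big(v_*-F(m,g,Z)\big),
\]
the last term being zero outside $\cC_{1/8}$. It is Lipschitz on shells, it satisfies $V\circ\Delta_\theta=\theta V$, and
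\begin{gather}
|V-F(m,g,Z)|\le C\ep\,m_+\qquad\text{everywhere},\label{VF}\\
\dot c=\Omega(\delta\sigma-c)_+-\chi\Big(\frac\sigma{Rc}\Big)\cD(c,g,Z)\qquad\text{in }\cC_{1/4}.\label{ceq}
\end{gather}

\subsection{Proof of Theorem \ref{abstract}}
Since $|V|\le C\varrho$, relations \eqref{geq} and \eqref{Zeq} on short intervals give
\begin{equation}\label{growth}
\varrho(t)\le C\varrho(s),\qquad s\le t\le s+1.
\end{equation}
Away from $0$ the closed loop is locally well posed by the contraction principle. By \eqref{growth}, solutions are global, and a solution which reaches $0$ stays there. The constants below do not depend on the solution.

\begin{claim}\label{cl1}
Let $t_1\in[0,\infty]$ be the first time at which the solution is in $\cC_{1/2}\cup\{0\}$. Then $\varrho(t)\le Ce^{-\Omega t}\varrho(0)$ for $t\le t_1$.
\end{claim}
Before $t_1$ we have $m<\delta\varrho/2$. By \eqref{VF}, $v=\Omega(\delta\varrho-m)+O(\ep m_+)\ge\Omega\delta\varrho/4$, so $m$ increases. While $m\le0$ we have $\frac d{dt}(e^{\Omega t}m)=\Omega\delta e^{\Omega t}\varrho$, whence $\Omega\delta\int_0^te^{\Omega s}\varrho(s)\,ds\le|m(0)|$. Together with \eqref{growth}, this proves the bound on that interval.

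Suppose that $m$ is first nonnegative at a time $t_0<t_1$. On $[t_0,t_1)$ we have $\varrho=\sigma$ and $0\le v\le2\Omega\delta\varrho$. Let $t_0\le s\le t<t_1$ and $\varrho^*=\max_{[s,t]}\varrho$. Since $\int_s^tv\le m(t)\le\delta\varrho^*$, relations \eqref{geq} and \eqref{Zeq} give, on $[s,t]$,
\[
|g|\le\varrho(s)+2C_0\Omega\delta\varrho^*,\qquad|Z|\le\varrho(s)^2+C_0\delta(\varrho^*)^2 .
\]
Hence $\varrho^*\le2\varrho(s)$. It follows that $\delta\varrho(t)/2>m(t)\ge\Omega\delta\varrho(t)(t-t_0)/8$, so $t_1-t_0\le4/\Omega$. Claim \ref{cl1} is proved.

From now on we may assume that $t_1<\infty$ and $y(t_1)\in\cC_{1/2}$.

\begin{claim}\label{cl2}
After $t_1$ the solution stays in $\cC_{1/4}$. There is $t_2\in[t_1,\infty]$ such that $c$ is nondecreasing on $[t_1,t_2)$ and nonincreasing after $t_2$. Moreover, $c\le C\varrho(t_1)$.
\end{claim}
Suppose that $y(s)\in\cC_{1/2}$ and $\sigma(s)\ge2Rc(s)$. We show that, as long as $\sigma\ge2Rc$, the solution stays in $\cC_{1/4}$, $c$ does not decrease, and $\sigma\le\frac32\sigma(s)$. In this region $\varrho=\sigma$, and \eqref{ceq} reads $\dot c=\Omega(\delta\sigma-c)_+$. This equation is invariant under all dilations, so we may take $\sigma(s)=1$.

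While the solution is in $\cC_{1/4}$ and $2Rc\le\sigma\le3/2$, we have $0\le\dot c\le2\Omega\delta$, $c\in[\delta/4,1]$ and $\int\dot c\le2\delta$. By \eqref{geq} and Lemma \ref{slow} with $\alpha=1$,
\[
m\ge\delta/2-C\ep,\qquad|g|\le1+2C_0\Omega\delta+C\ep,\qquad|Z|\le1+3C_0\delta+C\ep .
\]
For small $\ep$ these bounds keep the solution away from $\sigma=3/2$ and from the boundary of $\cC_{1/4}$, as required.

Let $t_2$ be the first time from $t_1$ on at which $\sigma\le2Rc$. The preceding argument covers $[t_1,t_2)$. After $t_2$, we apply it at the start of each excursion into $\{\sigma>2Rc\}$, where the state is in $\cC_{1/2}$ because $\delta R\le1/10$. This gives $\sigma\le3Rc$ for all $t\ge t_2$. So the first term of \eqref{ceq} vanishes and $-Cc\le\dot c\le0$, which proves Claim \ref{cl2}.

\begin{claim}\label{cl3}
Within a bounded time after $t_1$, the clock $c$ crosses an entire gate downwards.
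\end{claim}
Call an interval $[s,t]\subset[t_1,\infty)$ \emph{quiet} if $c$ is monotone on it, takes values in $[\theta/2,2]$, and varies by at most $4\nu$. On such an interval $\varrho$ and $|\dot c|$ are bounded independently of $\nu$ and $\ep$, and $\int|\dot c|\le4\nu$. As $k_0\in L^1$, the integral $\int_s^t|k_0(t-r)||\dot c(r)|\,dr$ tends to $0$ with $\nu$, uniformly. Apply \eqref{geq} and Lemma \ref{slow} with $\alpha=\kappa_1/2$. If first $\nu$ and then $\ep$ are small, we obtain on every quiet interval
\begin{equation}\label{quiet}
|g(t)|\le e^{-\Omega(t-s)}|g(s)|+\kappa_1,\qquad|Z(t)|\le\big(|Z(s)|-\gamma\ep^2(t-s)\big)_++\kappa_1 .
\end{equation}
Only the gates at $1$ and $\theta$ meet $[\theta/2,2]$, and $2\kappa_1=\theta^2\kappa/2$. So \eqref{ceq} and the definition of $\cD$ give
\begin{equation}\label{open}
c\in[\theta/2,2]\ \text{ and }\ |g|,|Z|\le2\kappa_1\quad\Longrightarrow\quad\dot c\le-\theta/C_1<-4\nu .
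\end{equation}
Hence the bounds $|g|,|Z|\le2\kappa_1$ cannot hold for a whole unit of time within a quiet interval. By \eqref{quiet}, all quiet intervals are then shorter than some $T_2$.

A power of $\Delta_\theta$ brings any value of $c$ into $[\theta,1]$. Thus, in each of the two monotone phases, $\log c$ changes by at least $\nu$ during any time $T_2$. Since $\varrho(t_1)/C\le c\le C\varrho(t_1)$ in the first phase, $t_2-t_1$ is bounded. In a further bounded time $c$ falls below $\theta^2c(t_2)$, and Claim \ref{cl3} follows.

\begin{claim}\label{cl4}
Let $\Sigma=\{c=1-2\nu,\ |g|\le2\kappa,\ |Z|\le2\kappa\}$. A solution which crosses the entire gate at $\theta^n$ downwards leaves it through $\Delta_{\theta^n}\Sigma$. From there it reaches $\Delta_{\theta^{n+1}}\Sigma$ within the time $(2\omega)^{-1}\log(1/\theta)$.
\end{claim}
We may take $n=0$. During the crossing there is a time at which $|c-1|\le\nu$ and $\dot c<0$. At that time $|g|,|Z|<\kappa$, by the definition of $\cD$. The rest of the crossing is quiet, so \eqref{quiet} gives the first assertion.

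Now start in $\Sigma$ at time $0$. As long as $c\ge\theta(1+2\nu)$ and $|g|,|Z|\le2C_1$, we have $\sigma\le Rc$ and $\dot c=-D(c,g,Z)$. By Lemma \ref{slow}, $v=-D(m,g,Z)+O(\ep)$. Compare with the solution of Lemma \ref{fast} which starts from $m=1$ and the same $g$ and $Z$. By Gronwall's lemma the two differ by $O(\nu+\ep)$ for times up to $2T+1$, with a constant independent of $\nu$ and $\ep$. Since $D\ge1/C_1$, for small $\nu$ and $\ep$ the clock reaches $\theta(1+2\nu)$ at a time $t_*+O(\nu+\ep)\le2T+1$, with $|g|\le2C_1$ and $|Z|\le\kappa_1$.

The stay in the gate at $\theta$ is quiet. By \eqref{quiet}, after a time $\Omega^{-1}\log(2C_1/\kappa_1)$ in this gate we have $|g|,|Z|\le2\kappa_1$. By \eqref{open}, the solution leaves within one more unit of time, and by the first assertion it leaves through $\Delta_\theta\Sigma$. In view of \eqref{theta} and $\Omega=20\omega$, the total time is at most
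\[
2T+2+\Omega^{-1}\log(8C_1\theta^{-9})\le10\,\Omega^{-1}\log(1/\theta)=(2\omega)^{-1}\log(1/\theta).
\]
This proves Claim \ref{cl4}.

Claims \ref{cl2}--\ref{cl4} give $\varrho(t)\le Cc(t)\le Ce^{-2\omega(t-t_1)}\varrho(t_1)$ for $t\ge t_1$. With Claim \ref{cl1}, Theorem \ref{abstract} follows.\qed

\subsection{Proof of Theorem \ref{main1}}\label{last}
By Sections \ref{Sec3} and \ref{Sec4}, Theorem \ref{abstract} applies. Let $C_2\ge1$ be its constant and put $G(y)=K\Pi_Hy+V(y)$. The regularity of $G$ follows from \eqref{holder}. Writing $y=h+z$, the closed loop is
\begin{equation}\label{true}
\begin{split}
h(t)&=S(t)h_0+\int_0^tk(t-s)V(y(s))\,ds+\int_0^tS(t-s)\Pi_HN(y(s))\,ds,\\
\dot z&=Jz+Q(h)+\big[Q(h+z)-Q(h)\big].
\end{split}
\end{equation}
On each shell $G$ agrees with a globally Lipschitz function. So \eqref{kato}, \eqref{bil} and the contraction principle give a unique solution for as long as it remains in a shell.

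Choose $T_*>0$ with $C_2e^{-\omega T_*}\le1/2$. Let $r=\rho(y_0)>0$ be small, and let $y^0$ be the solution of \eqref{model} with $v=V(y^0)$ and initial state $y_0$. Let $t_*\le T_*$ be the first time at which $\rho(y^0)=\frac12e^{-\omega T_*}r$. As long as $t\le t_*$ and
\begin{equation}\label{shell}
\tfrac14e^{-\omega T_*}r\le\rho(y)\le2C_2r,
\end{equation}
we have $\|y\|_{Y_t}\le C(r+\|y\|_{Y_t}^2)$, and hence $\|y\|_{Y_t}\le Cr$ by continuity in $t$. The last terms in the two lines of \eqref{true} are then $O(r^2)$ and $O(r^3)$.

Apply $\Delta_{\theta^{-n}}$, where $\theta^{n+1}<r\le\theta^n$. Both solutions now lie in a fixed shell, on which $V$ is Lipschitz, and both error terms become $O(r)$. By Gronwall's lemma the rescaled solutions differ by $O(r)$. This means that $\rho(y-y^0)\le Cr^{3/2}$. For small $r$, therefore, \eqref{shell} holds on all of $[0,t_*]$, and $\rho(y(t_*))\le e^{-\omega T_*}r$.

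We repeat the argument from $t_*$. Each step lasts at most $T_*$ and multiplies $\rho$ by at most $e^{-\omega T_*}$. If the steps have a finite total length, then $y$ tends to $0$ at that time, its norms in the spaces $Y$ over the steps are summable, and we extend it by zero. In all cases $\rho(y(t))\le2C_2e^{\omega T_*}e^{-\omega t}\rho(y_0)$, which implies \eqref{decay}. Finally, no solution can leave $0$, as one sees by applying this estimate from times just after its last zero. So the solution is unique.\qed

\section{Lower bounds: proof of Theorem \ref{main2}}\label{Sec6}
Since $z=\Pi_My$ tends to zero, \eqref{zeq} gives
\begin{equation}\label{zsmall}
\|z(t)\|\le C\int_t^\infty\|y(s)\|^2ds\le CB^2e^{-2\omega t}.
\end{equation}
At $t=0$ this is (i).

For (ii) we may assume $B\le1$. Let $\psi=(1-\cos x,0)\in\ker J$, so that $y_0=\alpha\psi$. Write $y=z+h^1+h^2$, where
\[
h^1=k_A*u,\qquad h^2(t)=\int_0^te^{(t-s)A}\Pi_HN(y(s))\,ds .
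\]
By Lemma \ref{res}, the resolvent $(i\xi-A_H)^{-1}$ has norm $O(|\xi|^{-2/3})$ into $[L^2]^2$ and $O(|\xi|^{1/3})$ into $[H^3]^2$. By interpolation it is bounded into $[H^2]^2$, uniformly in $\xi\in\R$. The same holds for $A_H^*$, which is conjugate to $A_H$. Moreover, $N(y)$ has norm at most $C\|y\|^2$ in the dual of $[H^2]^2$. Duality and Plancherel's theorem, applied to $\mathbf 1_{[0,T]}N(y)$ with $T\to\infty$, give $\|h^2\|_{L^2(\R_+;X)}\le CB^2$. With \eqref{zsmall},
\begin{equation}\label{near}
\|y-h^1\|_{L^2(\R_+;X)}\le CB^2,\qquad\|h^1\|_{L^2(\R_+;X)}\le CB.
\end{equation}

Extend $h^1$ by zero to $t<0$. By \eqref{weak}, for almost every $\xi$ its Fourier transform is orthogonal to
\[
(-i\xi-A_H^*)\{\phi\in D(A_H^*):\ \phi_2'(0)=0\}.
\]
This is a closed hyperplane of $H_\C$, with normal vector $E(i\xi)$. So $\widehat{h^1}(\xi)$ is a multiple of $E(i\xi)$.

For $s=i\xi$ and either sign, the solutions of the differential equation in \eqref{pm} which vanish at $0$ and $L$ form a space invariant under $\phi\mapsto\overline{\phi(L-\cdot)}$. If this space has dimension at least two, it contains some $\phi\ne0$ with $\phi'(0)=0$, and then $\phi'(L)=0$ by the identity in \eqref{pm}. That happens for only finitely many $\xi$. For all other $\xi$ the space is a line, so the functions $|E(i\xi)^\pm|^2$ are even about $L/2$. On the other hand, $\sin x$ is odd about $L/2$, and
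\[
\langle Q(y),\psi\rangle=\frac14\int_0^L\big((y^+)^2-(y^-)^2\big)\sin x\,dx .
\]
Plancherel's theorem now gives $\int_0^\infty\langle Q(h^1),\psi\rangle\,dt=0$. By \eqref{zeq} and \eqref{near},
\[
|\alpha|\|\psi\|^2=\Big|\int_0^\infty\langle Q(y)-Q(h^1),\psi\rangle\,dt\Big|\le CB^3,
\]
which is (ii).\qed

\section{Further comments}\label{Sec7}
For the linearized system, the assumption $L\notin\NN$ in Theorem B is necessary. For the nonlinear system and the estimate \eqref{decay}, the set of excluded lengths shrinks to exactly $2\pi\N^*$, still with one control and a stationary feedback. We close with three remarks.
\begin{itemize}
\item Theorem \ref{main2} does not rule out every form of stabilization when $L\in2\pi\N^*$. We do not prove that the exponent $1/3$ is attained there, and we leave open whether a stationary feedback gives exponential decay with some exponent at most $1/3$.
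\item At those lengths stationary laws face an additional obstacle. Every state
\[
(\eta,w)=(a(1-\cos x)+b\sin x,\,0)
\]
is an exact equilibrium of \eqref{sys}--\eqref{bc} with $f=b$. If a feedback is continuous and odd on this plane, then $f-b$ vanishes somewhere on each circle centred at the origin. So no such law, and in particular no linear law, makes the origin asymptotically stable.
\item Theorem \ref{main1} is local, and we have not tracked how $C$ and $r_0$ depend on $\omega$. Unlike the feedback of Theorem B, ours contains the trace $w_x(0,t)$, which supplies the smoothing estimate \eqref{kato}.
\end{itemize}

\appendix
\section{Proof of Proposition \ref{nondeg}}\label{app}
Let $s=\tau^3e^{-i\pi/4}$ and $\tilde s=s-i\lambda$. We let $\tau\to+\infty$, avoiding the discrete set of values for which $-\tilde s$ is an eigenvalue of $A$. The roots of $r^3+r+s=0$, and those of $r^3+r+\tilde s=0$, have the form $r_j=\tau\varpi_j+O(\tau^{-1})$, where
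\[
\varpi_1=e^{i\pi/4},\qquad\varpi_2=e^{-5i\pi/12},\qquad\varpi_3=e^{11i\pi/12}.
\]
The first two of these numbers have positive real part, and the third has negative real part. The function
\[
U_s(x)=e^{-r_1x}-e^{-r_2x}-\frac{e^{-r_1L}-e^{-r_2L}}{e^{-r_3L}-e^{-r_2L}}\big(e^{-r_3x}-e^{-r_2x}\big)
\]
solves $sU-U'-U'''=0$ and vanishes at $0$ and $L$. For some $c_0>0$, its last term is $O(e^{-c_0\tau})$ in $C^1[0,L]$, and $U_s'(L)=O(e^{-c_0\tau})$. Let $V_s$ solve
\[
sV+V'+V'''=0,\qquad V(0)=V(L)=0,\qquad V'(L)=U_s'(L).
\]
The identity in \eqref{pm} gives $2\re s\,\|V\|^2\le|V'(L)|^2$. So this problem is uniquely solvable, and $\|V_s\|=O(e^{-c_0\tau})$. The same statements hold for $\tilde s$.

Define $y$ and $\tilde y$ by $(y^+,y^-)=(V_s,U_s)$ and $(\tilde y^+,\tilde y^-)=(U_{\tilde s},V_{\tilde s})$. They satisfy $\cA y=sy$ and $\cA\tilde y=-\tilde s\tilde y$, the Dirichlet conditions, and $w'(L)=0$. So they are multiples of $E(s)$ and $E(i\lambda-s)$, and it suffices to show that $\langle Q(y,\tilde y),\psi\rangle\ne0$ for large $\tau$. By \eqref{zeq},
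\begin{align*}
\langle Q(y,\tilde y),\psi\rangle&=\int_0^L\Big[\frac14(y^+\tilde y^+-y^-\tilde y^-)\overline{\psi_1'}+\frac18(y^+-y^-)(\tilde y^+-\tilde y^-)\overline{\psi_2'}\Big]dx\\
&=-\frac18\int_0^LU_sU_{\tilde s}\,\overline{\psi_2'}\,dx+O(e^{-c_0\tau}).
\end{align*}
The analytic function $\psi_2'$ is not identically zero. Otherwise $\psi_2=0$ and $i\lambda\psi_1=-\psi_2'-\psi_2'''=0$, contrary to $\psi\ne0$. Hence $\overline{\psi_2'(x)}=\alpha x^n+O(x^{n+1})$ for some $n\ge0$ and $\alpha\ne0$. The substitution $x=t/\tau$ and dominated convergence give
\begin{align*}
\tau^{n+1}\int_0^LU_sU_{\tilde s}\,\overline{\psi_2'}\,dx\ \longrightarrow\ &\alpha\int_0^\infty t^n\big(e^{-\varpi_1t}-e^{-\varpi_2t}\big)^2dt\\
&=\alpha\,n!\Big[\frac1{(2\varpi_1)^{n+1}}+\frac1{(2\varpi_2)^{n+1}}-\frac2{(\varpi_1+\varpi_2)^{n+1}}\Big].
\end{align*}
Since $|\varpi_1+\varpi_2|=|\varpi_3|=1$, the bracket has modulus at least $2-2^{-n}>0$. This proves the proposition.\qed

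\begin{thebibliography}{99}
\bibitem{BCS} J. L. Bona, M. Chen and J.-C. Saut, \textit{Boussinesq equations and other systems for small-amplitude long waves in nonlinear dispersive media. I}. J. Nonlinear Sci. 12 (2002), 283--318.
\bibitem{BL} R. W. Brockett and D. Liberzon, \textit{Quantized feedback stabilization of linear systems}. IEEE Trans. Automat. Control 45 (2000), 1279--1289.
\bibitem{CCG} R. de A. Capistrano--Filho, E. Cerpa and F. A. Gallego, \textit{Rapid exponential stabilization of a Boussinesq system of KdV--KdV type}. arXiv:2104.09636.
\bibitem{CG} R. de A. Capistrano--Filho and F. A. Gallego, \textit{Asymptotic behavior of Boussinesq system of KdV--KdV type}. J. Differential Equations 265 (2018), 2341--2374.
\bibitem{CPR} R. de A. Capistrano--Filho, A. F. Pazoto and L. Rosier, \textit{Control of a Boussinesq system of KdV--KdV type on a bounded interval}. ESAIM Control Optim. Calc. Var. 25 (2019), Paper No. 58.
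\bibitem{CeC} E. Cerpa and E. Cr\'epeau, \textit{Boundary controllability for the nonlinear Korteweg--de Vries equation on any critical domain}. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 457--475.
\bibitem{Co} J.-M. Coron, Control and Nonlinearity, Math. Surveys Monogr. 136, Amer. Math. Soc., 2007.
\bibitem{CC} J.-M. Coron and E. Cr\'epeau, \textit{Exact boundary controllability of a nonlinear KdV equation with critical lengths}. J. Eur. Math. Soc. 6 (2004), 367--398.
\bibitem{CKN} J.-M. Coron, A. Koenig and H.-M. Nguyen, \textit{On the small-time local controllability of a KdV system for critical lengths}. arXiv:2010.04478.
\bibitem{CL} J.-M. Coron and Q. L\"u, \textit{Local rapid stabilization for a Korteweg--de Vries equation with a Neumann boundary control on the right}. J. Math. Pures Appl. 102 (2014), 1080--1120.
\bibitem{CRX} J.-M. Coron, I. Rivas and S. Xiang, \textit{Local exponential stabilization for a class of Korteweg--de Vries equations by means of time-varying feedback laws}. Anal. PDE 10 (2017), 1089--1122.
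\bibitem{K} M. Kawski, \textit{Stabilization of nonlinear systems in the plane}. Systems Control Lett. 12 (1989), 169--175.
\bibitem{NX} J. Niu and S. Xiang, \textit{Small-time local controllability of a KdV system for all critical lengths}. arXiv:2501.13640.
\bibitem{PR} A. F. Pazoto and L. Rosier, \textit{Stabilization of a Boussinesq system of KdV--KdV type}. Systems Control Lett. 57 (2008), 595--601.
\bibitem{Ro} L. Rosier, \textit{Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain}. ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.
\bibitem{TCSC} S. Tang, J. Chu, P. Shang and J.-M. Coron, \textit{Asymptotic stability of a Korteweg--de Vries equation with a two-dimensional center manifold}. Adv. Nonlinear Anal. 7 (2018), 497--515.
\bibitem{U} J. M. Urquiza, \textit{Rapid exponential feedback stabilization with unbounded control operators}. SIAM J. Control Optim. 43 (2005), 2233--2244.
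\bibitem{ZL} Y. Zhuo and Z. Liu, \textit{Obstructions to local null controllability of the KdV equation at all critical lengths}. arXiv:2612.11055.
\end{thebibliography}
\end{document}
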